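# Limits of the Separation Principle for Lipschitz Adaptive Leader-Following Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether an adaptive follower can be designed without knowing how fast its distributed observer converges. We consider higher-order nonlinear followers with time-dependent regressors. The control laws are Lipschitz on bounded sets, use the regressor through its current value, and use the disturbance estimate only for cancellation. They must keep the state bounded and achieve exact consensus for all admissible regressors. We first show that any prescribed observer rate, however slow, can be accommodated. We then ask for one law that works for every convergent estimate. If the parameters are unbounded, no such law exists in any dimension. If a parameter bound is known, no finite-dimensional law with a piecewise $C^1$ or o-minimal output map works, and no finite-dimensional law works uniformly on compact sets of initial states. In contrast, an infinite-dimensional law works when bounds on the parameters, the leader, and the regressor and its Lipschitz constant are known. An example gives switching networks on which the adaptive distributed observer converges while the conventional adaptive law has unbounded consensus error.

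## I. Introduction

Distributed observers are a standard tool for the leader-following consensus problem. Each follower estimates the leader's state from its neighbors' data and passes the estimate to a local tracking controller [3]. The attraction of this design is that the network and the plant can be treated separately. For a stable linear local loop the separation is complete, because a vanishing estimation error produces a vanishing tracking error. For adaptive followers the situation is less clear.

The adaptive distributed observer was introduced by Cai and Huang [2]. Liu and Huang [1] applied it to higher-order nonlinear followers with unbounded parameters and external disturbances. To do so, they proved that it converges exponentially, and they remarked that asymptotic convergence would not suffice for their argument. Huang [4] later obtained exact synchronization under all bounded disturbances with a discontinuous law. For a single plant, it is classical that small disturbances can cause parameter drift and bursting [5]–[7]. Dead zones [8] and the deadzone-adapted design of Karafyllis and Krstic [9] prevent drift, but they guarantee only convergence to a residual set. These results do not decide whether some Lipschitz law gives bounded states and exact consensus as soon as the observer converges.

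We study this question for the followers of [1]. We allow any law that is Lipschitz on bounded sets and that, like the law of [1], uses only the current value of the regressor and uses the disturbance estimate only for cancellation. Our results are as follows. First, the law of [1] tolerates square integrable residuals, and a smooth change of its update law tolerates any prescribed rate. Second, for unbounded parameters no law in the class tolerates all rates, even with a state in a Banach space. Third, for a single parameter in $[-1,1]$, no finite-dimensional law tolerates all rates if its output map is piecewise $C^1$ or o-minimal, or if uniformity on compact sets of initial states is required. These obstructions use smooth regressors that depend only on time. Finally, when bounds on the data are known, an infinite-dimensional law tolerates all rates, and for such regressors it does so uniformly.

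The closest earlier work known to us is that of Tsakalis [10], who derived a bursting scenario and a worst-case performance bound for a wide class of estimation algorithms. We use the same basic mechanism of misleading an algorithm while the excitation is poor. Here, however, the perturbation must tend to zero, and the controller need not contain a parameter estimate at all. Our proofs borrow three ideas from other fields: the locking sequences of Blum and Blum [11], the use of the Borsuk–Ulam theorem against continuous encodings [12], and the selection among estimators by confidence intervals [13], [14].

Section II formulates the problem. Section III treats the certainty equivalence law. Section IV establishes two technical lemmas, and Section V proves the main results. Section VI gives an example, and Section VII concludes.

**Notation.** $\|\cdot\|$ denotes the Euclidean norm, or the norm of the Banach space at hand. The first coordinate vector is $e_1$. The space $\ell^\infty(\mathbb R^m)$ of bounded sequences carries the supremum norm. $D^+$ denotes the upper right Dini derivative.

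## II. Problem Formulation

The followers of [1] are coupled only through their observers, so we fix one follower and omit its index:

$$
\dot x_j=x_{j+1},\quad j=1,\dots,r-1,\qquad \dot x_r=f^T(x,t)\theta+d(w)+u. \tag{1}
$$

Here $x\in\mathbb R^r$, the constant $\theta\in\mathbb R^m$ is unknown, and $d$ is a known $C^1$ function. The leader is

$$
\dot v=Sv,\qquad v=\operatorname{col}(x_0,w),\qquad S=\operatorname{diag}(S_a,S_b),
$$

where $x_0\in\mathbb R^r$ and $S_a$ is in companion form.

The follower receives an estimate $\hat v=\operatorname{col}(\hat x,\hat w)$. We call it *convergent* if it is continuous and piecewise $C^1$, with $\hat v-v\to0$ and $\dot{\hat v}-\dot v\to0$. One source of estimates is the adaptive distributed observer

$$
\dot{\hat S}_i=\mu_1\sum_{j=0}^N\bar a_{ij}(t)(\hat S_j-\hat S_i),\qquad
\dot{\hat v}_i=\hat S_i\hat v_i+\mu_2\sum_{j=0}^N\bar a_{ij}(t)(\hat v_j-\hat v_i), \tag{2}
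$$

where $\hat S_0=S$, $\hat v_0=v$, and $\bar a_{ij}(t)$ are the weights of a switching digraph.

Fix a Hurwitz polynomial $\lambda^{r-1}+\beta_1\lambda^{r-2}+\dots+\beta_{r-1}$. As in [1], let

$$
s=(x_r-\hat x_r)+\beta_1(x_{r-1}-\hat x_{r-1})+\dots+\beta_{r-1}(x_1-\hat x_1),\qquad p_r=x_r-s.
$$

The signal $\dot p_r$ is a known linear function of $x$ and $\dot{\hat x}$. Write $F(t)=f(x(t),t)$. A *local law* is a control law

$$
u=h(\zeta,x,\hat x,F)-d(\hat w)+\dot p_r,\qquad \dot\zeta=l(\zeta,x,\hat x,F), \tag{3}
$$

where $\zeta$ belongs to a Banach space $Z$, and $h$ and $l$ are Lipschitz on bounded sets. We call $h$ the *output map*. Under (3),

$$
\dot s=F^T\theta+\delta+h,\qquad \delta=d(w)-d(\hat w). \tag{4}
$$

We call $\delta$ the *residual*.

For given data $(f,\theta,d,v,\hat v)$, the law *succeeds* from an initial state if the solution $(x,\zeta)$ exists on $[0,\infty)$, is bounded, and satisfies $x-x_0\to0$. It *succeeds uniformly* on a set of initial states if the bound and the convergence are uniform on that set. Uniformity with respect to the data is never required.

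**Problem 2.1.** Given $\Theta\subset\mathbb R^m$, find a local law that succeeds from every initial state, for every $\theta\in\Theta$, every admissible $f$, $d$ and $v$, and every convergent estimate.

The data are admissible if they satisfy the following two assumptions, which are in force throughout.

**Assumption 2.1.** The eigenvalues of $S$ are simple and lie on the imaginary axis.

**Assumption 2.2.** For each $R$ there is a number $\Gamma(R)$ such that, on $\{\|x\|\le R\}\times[0,\infty)$, the function $f$ is bounded by $\Gamma(R)$ and is Lipschitz in $(x,t)$ with constant $\Gamma(R)$.

**Remark 2.1.** For a convergent estimate, $\delta$ is Lipschitz and tends to zero. Let $z$ consist of the first $r-1$ components of $x-\hat x$. Then $x-\hat x$ is a linear function of $(z,s)$, and

$$
\dot z=Az+Bs+\psi, \tag{5}
$$

where $A$ is the companion matrix of the chosen Hurwitz polynomial, $B$ is the last coordinate vector, and $\psi_j=\hat x_{j+1}-\dot{\hat x}_j\to0$. Hence $x$ is bounded if and only if $s$ is bounded, and $x-x_0\to0$ if and only if $s\to0$. The same equivalences hold uniformly on bounded sets of initial states.

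## III. The Certainty Equivalence Law

Consider the local law

$$
h=-F^T\hat\theta-ks,\qquad \dot{\hat\theta}=\Lambda^{-1}Fg(s), \tag{6}
$$

where $k>0$, $\Lambda$ is symmetric positive definite, and $g$ is smooth, odd and strictly increasing. The law of [1] corresponds to $g(s)=s$. Other choices lead to nonquadratic Lyapunov functions, a device used, for example, in [15]. Let $\tilde\theta=\hat\theta-\theta$.

**Theorem 3.1.** Let the estimate be convergent. The law (6) succeeds for every $\theta\in\mathbb R^m$ and every initial state if

$$
\int_0^\infty|\delta|\,g(2|\delta|/k)\,dt<\infty. \tag{7}
$$

For $g(s)=s$, this means $\delta\in L^2$. Moreover, for every positive continuous function $\rho$ decreasing to zero, there is a $g$ such that (7) holds whenever $\delta=O(\rho)$.

*Proof:* Let $V=\int_0^sg(u)\,du+\frac12\tilde\theta^T\Lambda\tilde\theta$, which is proper. Separating the cases $|s|\ge2|\delta|/k$ and $|s|<2|\delta|/k$ gives

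$$
\dot V=g(s)(\delta-ks)\le-\tfrac k2sg(s)+|\delta|\,g(2|\delta|/k).
$$

By (7), $s$ and $\hat\theta$ are bounded and $sg(s)$ is integrable. By Remark 2.1 and (4), $x$ and $\dot s$ are bounded. Barbalat's lemma gives $s\to0$.

For the last assertion, let $T(u)$ be the length of $\{t:\rho(t)>u\}$, which is finite and nonincreasing for $u>0$. Choose $g'$ smooth, even and positive away from zero, with $g'(u)\le1/(1+T(u^2))$ on $(0,1]$. For $C\ge1$, Fubini's theorem gives

$$
\int_0^\infty g(C\rho(t))\,dt=\int_0^{C\rho(0)}g'(u)T(u/C)\,du .
$$

The last integrand is at most $1$ for $u\le1/C$, so the integral is finite. This implies (7). $\square$

The next result is a converse for the law of [1]. Its proof adds bursts to the classical construction of parameter drift [7].

**Theorem 3.2.** Let $g(s)=s$, let the estimate be convergent, and define $\sigma$ by $\dot\sigma=-k\sigma+\delta$, $\sigma(0)=0$. If $\sigma\notin L^2$, there is an admissible regressor, independent of $x$, for which $x-x_0$ is unbounded for every $\theta$ and every initial state.

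*Proof:* Take $f=\varphi(t)\Lambda^{1/2}e_1$ and $\vartheta=e_1^T\Lambda^{1/2}\tilde\theta$. Then

$$
\dot s=-ks-\varphi\vartheta+\delta,\qquad \dot\vartheta=\varphi s. \tag{8}
$$

For any $\varphi$, the Euclidean distance between two solutions of (8) is nonincreasing. Define

$$
s^*=\frac\sigma2,\qquad
\vartheta^*=\Big(1+\frac{\sigma^2}4+\frac k2\int_0^t\sigma^2\Big)^{1/2},\qquad
\varphi^*=\frac{\delta}{2\vartheta^*}.
$$

Since $\vartheta^*\dot\vartheta^*=\sigma\delta/4$, the pair $(s^*,\vartheta^*)$ solves (8) with $\varphi=\varphi^*$. Also $\vartheta^*\to\infty$, and $\varphi^*$ is Lipschitz and tends to zero.

Fix a smooth function $b$ that vanishes outside $(0,1)$, satisfies $0<b\le1$ on $(0,1)$, and increases on $[0,\frac12]$. We take

$$
\varphi=\varphi^*+\sum_{n\ge1}b(t-t_n),
$$

and choose $t_n>t_{n-1}+1$ recursively for the solution starting at $(0,1)$.

Suppose only the first $n-1$ terms of the sum are present. After they end, the solution stays at bounded distance from $(s^*,\vartheta^*)$, so $\vartheta\to\infty$. Now add the $n$th term. If $|s|\le n$ on $[t_n,t_n+1]$, then $|\vartheta-\vartheta(t_n)|\le n(1+\sup|\varphi^*|)$ there. Integrating the first equation of (8) then bounds

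$$
\Big|\vartheta(t_n)\int_{t_n}^{t_n+1}\varphi\,dt\Big|
$$

by a constant independent of $t_n$. But this quantity tends to infinity with $t_n$. Thus a sufficiently large $t_n$ gives $|s|>n$ somewhere on $[t_n,t_n+1]$.

It follows that $s$ is unbounded for one solution of (8), and hence for all solutions. $\square$

## IV. Pulse Trains and Locked States

Theorem 3.1 provides a law for each rate. To test a law against all rates, we use the data

$$
v=0,\quad \hat x=0,\quad d(w)=w_1,\quad \hat w=-\delta(t)e_1,\quad f(x,t)=\varphi(t)e_1. \tag{9}
$$

Only the first component of the parameter matters, and we denote it by $\theta$. Let $X=(x,\zeta)$, with norm $\|x\|+\|\zeta\|$, and let $y=\varphi\theta+\delta$. The closed loop has the form

$$
\dot X=G(X,\varphi)+\mathbf e\,y,\qquad \dot s=H(X,\varphi)+y. \tag{10}
$$

Here $\mathbf e$ is the unit vector along $x_r$, $s$ is linear in $x$, and $H(X,\varphi)=h(\zeta,x,0,\varphi e_1)$. Both $G$ and $H$ are Lipschitz on bounded sets. Note that (10) depends on $\theta$ and $\delta$ only through $y$.

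Keep the function $b$ of Section III. A *pulse* is a pair $(\varepsilon,\alpha)\in[0,1]\times\mathbb R$. A *train* is a finite or infinite sequence of pulses $(\varepsilon_j,\alpha_j)$, $j=0,1,\dots$, and it drives (10) by

$$
\varphi(t)=\sum_j\varepsilon_jb(t-j),\qquad y(t)=\sum_j\alpha_jb(t-j).
$$

An infinite train is *$\theta$-consistent* if $\alpha_j-\theta\varepsilon_j\to0$. In that case $\varphi$ has bounded derivatives of all orders, and $\delta=y-\varphi\theta$ tends to zero with all its derivatives. Hence (9) gives admissible data, with $\Gamma\equiv1+\max|\dot b|$, and a convergent estimate.

For a finite train $W$, let $\Phi_W(\xi)$ be the state reached from $\xi$ at the end of $W$. Define

$$
\mathcal A(\theta,\bar\varepsilon,\gamma)=\{(\varepsilon,\alpha):0\le\varepsilon\le\bar\varepsilon,\ |\alpha-\theta\varepsilon|\le\gamma\},
\qquad \mathcal Q(\rho)=[0,\rho]\times[-\rho,\rho].
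$$

For $|\theta|\le1$ and $0<\gamma\le\bar\varepsilon$,

$$
\mathcal Q(\gamma/2)\subset\mathcal A(\theta,\bar\varepsilon,\gamma)\subset\mathcal Q(2\bar\varepsilon). \tag{11}
$$

For a set $\mathcal A$ of pulses, let $\mathcal L(\mathcal A,R,\eta)$ be the set of states from which every finite train over $\mathcal A$ yields a solution with $\|X\|\le R$ and $|s|\le\eta$ throughout. We call these states *locked*. This set is invariant under $\Phi_W$ for every finite train $W$ over $\mathcal A$.

The first lemma adapts the locking sequence argument of [11].

**Lemma 4.1.** Let $K$ be a set of states, $\theta\in\mathbb R$, $\bar\varepsilon\in(0,1]$ and $\eta\in(0,\infty]$. Suppose that, for each $\theta$-consistent train, the solutions from $K$ exist on $[0,\infty)$ and have a common bound. If $\eta<\infty$, suppose also that $s\to0$ uniformly on $K$ for each such train. Then there are a finite train $W$ over $\mathcal A(\theta,\bar\varepsilon,\bar\varepsilon)$, a number $\gamma\in(0,\bar\varepsilon]$ and a finite $R$ such that

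$$
\Phi_W(K)\subset\mathcal L(\mathcal A(\theta,\bar\varepsilon,\gamma),R,\eta).
$$

*Proof:* A finite train followed by zero pulses is $\theta$-consistent. Hence the solutions from $K$ exist along every finite train.

Suppose the conclusion is false, and let $W_0$ be the empty train. Given $W_{n-1}$, use the failure of the conclusion for $W=W_{n-1}$, $\gamma=\bar\varepsilon/n$ and $R=n$. It provides a continuation over $\mathcal A(\theta,\bar\varepsilon,\bar\varepsilon/n)$ during which some solution from $K$ has $\|X\|>n$ or $|s|>\eta$. Append this continuation and one zero pulse to obtain $W_n$.

The resulting infinite train is $\theta$-consistent. For every $n$, some solution from $K$ has $\|X\|>n$ or $|s|>\eta$ at a time $t\ge n-1$. For large $n$, the hypotheses exclude both alternatives. $\square$

The second lemma compares the responses to two pulses. Put $b_\tau=\int_0^\tau b$, so that $0<b_\tau\le\tau b(\tau)$ for $0<\tau\le\frac12$.

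**Lemma 4.2.** Let $L\ge1$ be a Lipschitz constant of $G$ and $H$ on $\{\|X\|\le R\}\times[0,1]$ for the norm $\|X\|+|\varphi|$. Let $\tau\in(0,\frac12]$ satisfy $L\tau e^{L\tau}\le\frac14$. Apply two pulses to the same state, and suppose both solutions remain in $\{\|X\|\le R\}$. With $\Delta$ denoting the difference between the two cases,

$$
\|\Delta X(t)\|\le e^{L\tau}(|\Delta\alpha|+L|\Delta\varepsilon|)\,b_\tau,\qquad 0\le t\le\tau, \tag{12}
$$

$$
|\Delta s(\tau)|\ge\big(\tfrac34|\Delta\alpha|-\tfrac54L|\Delta\varepsilon|\big)\,b_\tau. \tag{13}
$$

*Proof:* Gronwall's inequality gives (12). By (10) and (12),

$$
|\Delta s(\tau)-b_\tau\Delta\alpha|\le L\tau e^{L\tau}(|\Delta\alpha|+L|\Delta\varepsilon|)b_\tau+L|\Delta\varepsilon|b_\tau,
$$

which gives (13). $\square$

## V. Main Results

We begin with unbounded parameters, which is the setting of [1].

**Theorem 5.1.** Consider any local law, with any Banach space $Z$, and any initial state $X_0$. Suppose the solution from $X_0$ exists and is bounded on $[0,\infty)$ for every $0$-consistent train. Then there are $\theta\in\mathbb R$ and a train for which $\delta$ has compact support and $x-x_0\not\to0$. In particular, Problem 2.1 has no solution for $\Theta=\mathbb R^m$.

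*Proof:* Apply Lemma 4.1 with $K=\{X_0\}$, $\theta=0$, $\bar\varepsilon=1$ and $\eta=\infty$. A finite train $W$ then steers $X_0$ into a set $\mathcal L=\mathcal L(\mathcal A(0,1,\gamma),R,\infty)$. Take $L$ and $\tau$ as in Lemma 4.2, and let $\theta^*=3L$.

The pulses $(0,0)$ and $(\gamma/\theta^*,\gamma)$ both belong to $\mathcal A(0,1,\gamma)$, so both preserve $\mathcal L$. By (13), from any state in $\mathcal L$ they produce values of $s(\tau)$ that differ by at least $\gamma b_\tau/3$. Thus one of them gives $|s(\tau)|\ge\gamma b_\tau/6$.

Extend $W$ by choosing such a pulse at every step. Then $s\not\to0$. Both pulses satisfy $\alpha=\theta^*\varepsilon$, so for $\theta=\theta^*$ the residual vanishes after $W$. $\square$

When a parameter bound is known, projection keeps an estimate bounded, so one might expect the obstruction to disappear. We show that a second obstruction remains. The two regularity notions in the statement are defined in the Appendix.

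**Theorem 5.2.** Consider a local law with $\dim Z<\infty$.

1. Suppose $h$ is piecewise $C^1$ or o-minimal. Then, for every initial state, there are $\theta\in[-1,1]$ and a $\theta$-consistent train for which the law does not succeed.
2. Without any additional condition on $h$, there are $\theta\in\{-1,1\}$, a $\theta$-consistent train and a compact set of initial states on which the law does not succeed uniformly.

*Proof:* We prove both parts by contradiction. In part 1, let $X_0$ be a state from which the law succeeds for all the trains in question. It then also succeeds from every state $\Phi_W(X_0)$, because a finite prefix does not affect consistency. In part 2, let $X_0$ be arbitrary.

In either case, apply Lemma 4.1 with $K=\{X_0\}$, $\theta=1$, $\bar\varepsilon=1$ and $\eta=\infty$. This gives a reachable state

$$
\xi_0\in\mathcal L_0=\mathcal L(\mathcal A_0,R,\infty),\qquad \mathcal A_0=\mathcal A(1,1,\gamma_0).
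$$

All pulses below belong to $\mathcal A_0$. Therefore all trajectories used in the estimates remain in the ball of radius $R$. We fix this $R$ and the corresponding constant $L$ of Lemma 4.2.

*Part 1.* We first prove the following claim. For any $n$, any $\theta_1,\dots,\theta_n\in[-1,1]$ and any $\kappa\in(0,\frac14]$, there are a state $\xi$ with $\|\xi\|\le R$ and positive numbers $\varphi_1,\dots,\varphi_n$ such that

$$
\varphi_1\le\kappa,\qquad \varphi_{j+1}\le\kappa\varphi_j,\qquad |H(\xi,\varphi_j)+\theta_j\varphi_j|\le2\kappa\varphi_j. \tag{14}
$$

In other words, a single state must remember a separate parameter for each of $n$ levels of the regressor.

Choose $\tau\in(0,\frac12]$ with $L(1+L)\tau e^{L\tau}\le\kappa$. During a pulse from $\mathcal A_0$ applied at a state in $\mathcal L_0$, (10) shows that $\dot s$ is Lipschitz on $[0,1]$. Its Lipschitz constant $M_0$ can be chosen independently of the pulse and the state. Hence

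$$
|\dot s(\tau)|\le\frac2a\max_{[0,1]}|s|+\frac{M_0a}2,\qquad 0<a\le\tfrac12. \tag{15}
$$

Suppose $\xi_{j-1}$ and $\gamma_{j-1}$ have been defined. Put $\varepsilon_j=\kappa\gamma_{j-1}$ and $\varphi_j=\varepsilon_jb(\tau)$. By (15), there is $\eta_j>0$ such that $\max|s|\le\eta_j$ implies $|\dot s(\tau)|\le\kappa\varphi_j$. Apply Lemma 4.1 to $\{\xi_{j-1}\}$ with $\theta_j$, $\varepsilon_j$ and $\eta_j$. We obtain $\gamma_j\le\varepsilon_j$ and a train over $\mathcal A(\theta_j,\varepsilon_j,\varepsilon_j)$ that leads to a state

$$
\xi_j\in\mathcal L_j=\mathcal L(\mathcal A_j,R,\eta_j),\qquad \mathcal A_j=\mathcal A(\theta_j,\varepsilon_j,\gamma_j).
$$

Here we may keep the original $R$, because (11) gives

$$
\mathcal A_j\subset\mathcal A(\theta_j,\varepsilon_j,\varepsilon_j)\subset\mathcal Q(\gamma_{j-1}/2)\subset\mathcal A_{j-1}.
$$

These inclusions also show that later trains preserve all earlier locked sets. Thus $\xi_n\in\mathcal L_0\cap\dots\cap\mathcal L_n$.

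Let $X_j$ be the solution from $\xi_n$ under the pulse $(\varepsilon_j,\theta_j\varepsilon_j)\in\mathcal A_j$. By (10) and the choice of $\eta_j$,

$$
|H(X_j(\tau),\varphi_j)+\theta_j\varphi_j|\le\kappa\varphi_j .
$$

Let $\xi$ be the state at time $\tau$ of the solution from $\xi_n$ under the zero pulse. By (12),

$$
L\|X_j(\tau)-\xi\|\le L(1+L)e^{L\tau}\varepsilon_jb_\tau\le\kappa\varphi_j .
$$

The last two inequalities prove the estimate in (14). The conditions on the levels follow from $\gamma_0\le1$ and $\gamma_j\le\varepsilon_j$.

Suppose $h$ is o-minimal. Take $\theta_j=(-1)^j$ and $\kappa=\frac14$. By (14), the numbers $H(\xi,\varphi_j)$ alternate in sign. Hence $\{\varphi\in[0,1]:H(\xi,\varphi)>0\}$ has at least $n/2$ connected components. Since $R$ does not depend on $n$, this contradicts the uniform finiteness theorem in the Appendix.

Suppose instead that $h$ is piecewise $C^1$. On $\{\|X\|\le R\}\times[0,1]$, let $H$ be selected from $C^1$ functions $H_1,\dots,H_q$. Take $n=2q+1$ and $\theta_j=j/n$. Some $H_p$ agrees with $H$ at three of the points $(\xi,\varphi_j)$, with indices $j_1<j_2<j_3$. For $j\in\{j_1,j_2\}$, (14) gives $\varphi_{j_3}\le\kappa\varphi_j$ and $|H(\xi,\varphi_{j_3})|\le2\kappa\varphi_j$. Therefore

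$$
\left|\frac{H_p(\xi,\varphi_j)-H_p(\xi,\varphi_{j_3})}{\varphi_j-\varphi_{j_3}}+\theta_j\right|\le\frac{5\kappa}{1-\kappa}\le7\kappa .
$$

By the mean value theorem, $\partial_\varphi H_p(\xi,\cdot)$ takes two values on $[0,\kappa]$ that differ by at least $1/n-14\kappa$. For small $\kappa$, this contradicts the uniform continuity of $\partial_\varphi H_1,\dots,\partial_\varphi H_q$ on the compact set $\{\|X\|\le R\}\times[0,1]$.

*Part 2.* Fix $\tau$ as in Lemma 4.2. We construct numbers $\gamma_j\le\varepsilon_j=\gamma_{j-1}/4$, sets

$$
\mathcal L_j^\pm=\mathcal L\big(\mathcal A(\pm1,\varepsilon_j,\gamma_j),R,\varepsilon_jb_\tau/2\big),
$$

and continuous maps $\Psi_j:[-1,1]^j\to\mathcal L_0$ such that

$$
\Psi_j(\lambda_1,\dots,\lambda_j)\in\mathcal L_i^\pm\quad\text{whenever }\lambda_i=\pm1,\ i\le j. \tag{16}
$$

The sets $\mathcal L_j^+$ and $\mathcal L_j^-$ are disjoint. Indeed, from a common point the pulses $(\varepsilon_j,\pm\varepsilon_j)$ would give $|\Delta s(\tau)|\le\varepsilon_jb_\tau$, whereas (13) gives $|\Delta s(\tau)|\ge\frac32\varepsilon_jb_\tau$.

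Start with $\Psi_0=\xi_0$. Given $\Psi_{j-1}$, let $K$ be its compact image. Apply Lemma 4.1 to $K$ with $\bar\varepsilon=\varepsilon_j$ and $\eta=\varepsilon_jb_\tau/2$, once for $\theta=1$ and once for $\theta=-1$. Let $\gamma_j$ be the smaller of the two resulting values of $\gamma$. We obtain trains $W^\pm$ over $\mathcal Q(\gamma_{j-1}/2)$ with $\Phi_{W^\pm}(K)\subset\mathcal L_j^\pm$. After appending zero pulses, we may assume that they have equal lengths. Define, pulse by pulse,

$$
W^\lambda=\tfrac{1+\lambda}2W^++\tfrac{1-\lambda}2W^-,\qquad \lambda\in[-1,1],
$$

and put

$$
\Psi_j(\lambda_1,\dots,\lambda_j)=\Phi_{W^{\lambda_j}}\big(\Psi_{j-1}(\lambda_1,\dots,\lambda_{j-1})\big).
$$

The set $\mathcal Q(\gamma_{j-1}/2)$ is convex. By (11), it is contained in $\mathcal A_0$ and in $\mathcal A(\pm1,\varepsilon_i,\gamma_i)$ for all $1\le i<j$. Thus $W^\lambda$ preserves $\mathcal L_0$ and all earlier sets $\mathcal L_i^\pm$, which proves (16). Continuity of $\Psi_j$ follows from continuous dependence of solutions.

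Now take $n=r+\dim Z+1$. By the Borsuk–Ulam theorem, $\Psi_n(\lambda)=\Psi_n(-\lambda)$ for some boundary point $\lambda$ of the cube. Some coordinate $\lambda_i$ equals $\pm1$. By (16), the common value lies in $\mathcal L_i^+\cap\mathcal L_i^-$, a contradiction. $\square$

Next we show that finite dimensionality is essential in part 2. Suppose that $\bar\theta$, $\bar x$ and the function $\Gamma$ of Assumption 2.2 are known, where

$$
\|\theta\|\le\bar\theta,\qquad \|x_0(t)\|+\|\dot x_0(t)\|\le\bar x\quad\text{for all }t. \tag{17}
$$

Let $\Pi$ be the nearest-point projection onto the ball of radius $\bar\theta$ in $\mathbb R^m$, and let $\operatorname{dz}_n(a)=\operatorname{sgn}(a)\max\{|a|-n^{-2},0\}$. Consider

$$
\begin{aligned}
h&=-(1+\|F\|^2)s-\hat y,\\
\dot\Omega&=-\Omega+F,\qquad \dot\omega=-\omega+s+h,\qquad Y=s-\omega,\\
\dot{\hat\theta}_n&=\Omega\operatorname{dz}_n(Y-\Omega^T\hat\theta_n)-(\hat\theta_n-\Pi\hat\theta_n),\qquad n=1,2,\dots
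\end{aligned} \tag{18}
$$

To define $\hat y$, let $M>0$ be a design constant, put $c_n=(4+M\bar\theta)/n$, and set

$$
I_0=[-\bar\theta\|F\|,\ \bar\theta\|F\|],\qquad I_n=[F^T\hat\theta_n-c_n,\ F^T\hat\theta_n+c_n].
$$

Let $C_n$ be the nearest-point projection of $\mathbb R$ onto $I_n$. The sets

$$
J_n=(C_0\circ C_1\circ\dots\circ C_n)(\mathbb R)
$$

are nested compact intervals, and $J_n$ has length at most $2c_n$ for $n\ge1$. We take $\hat y$ to be their unique common point. In this way the coarse estimators limit the harm done by fine estimators that have not yet settled.

**Theorem 5.3.** Equations (18) define a local law with $Z=\mathbb R^{m+1}\times\ell^\infty(\mathbb R^m)$. There is a constant $M$, depending only on $\bar\theta$, $\bar x$, $\Gamma$ and $\beta_1,\dots,\beta_{r-1}$, for which this law succeeds from every initial state, for all data obeying these bounds and every convergent estimate. If $f$ does not depend on $x$, it succeeds uniformly on compact sets of initial states.

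*Proof:* The number $C_n(a)$ is the median of $a$ and the endpoints of $I_n$. Hence moving all endpoints by at most $\epsilon$ moves $(C_0\circ\dots\circ C_n)(0)$, and therefore its limit $\hat y$, by at most $\epsilon$. Since $\Pi$ and all $\operatorname{dz}_n$ are $1$-Lipschitz, (18) is Lipschitz on bounded sets.

*Step 1: boundedness.* Since $\hat y\in I_0$, (4) gives

$$
D^+|s|\le-(1+\|F\|^2)|s|+2\bar\theta\|F\|+|\delta|\le-(1+\|F\|^2)(|s|-\bar\theta)+|\delta|. \tag{19}
$$

Thus $s$ is bounded on the maximal interval of existence, and so are $x$, $F$, $h$, $\Omega$ and $\omega$.

By (4) and (18), $\dot Y=-Y+F^T\theta+\delta$. Hence $\bar\delta=Y-\Omega^T\theta$ satisfies $\dot{\bar\delta}=-\bar\delta+\delta$. Put

$$
\tilde\theta_n=\hat\theta_n-\theta,\qquad E_n=\operatorname{dz}_n(\bar\delta-\Omega^T\tilde\theta_n),\qquad P_n=\hat\theta_n-\Pi\hat\theta_n .
$$

We have $a\operatorname{dz}_n(a)=\operatorname{dz}_n(a)^2+n^{-2}|\operatorname{dz}_n(a)|$ and $\tilde\theta_n^TP_n\ge\|P_n\|^2$. Therefore

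$$
\frac12\frac d{dt}\|\tilde\theta_n\|^2\le-E_n^2-\|P_n\|^2+(|\bar\delta|-n^{-2})|E_n|. \tag{20}
$$

The right side is at most $\bar\delta^2/4-\|P_n\|^2$, and $\|P_n\|\ge\|\tilde\theta_n\|-2\bar\theta$. It follows that

$$
\|\tilde\theta_n(t)\|\le\max\big\{\|\tilde\theta_n(0)\|,\ 2\bar\theta+\tfrac12\sup|\bar\delta|\big\}
$$

for all $n$. The solution is thus bounded in $\mathbb R^r\times Z$. The vector field is bounded on bounded sets, so the solution exists on $[0,\infty)$. In particular, $\bar\delta\to0$.

*Step 2: choice of $M$.* By (19), $\limsup|s|\le\bar\theta$. Equations (5) and (17) then bound $\|x\|$, and hence $\|F\|$, for large $t$. Equations (4) and (5), together with $\dot{\hat x}-\dot x_0\to0$, bound $\|\dot x\|$ for large $t$. These eventual bounds depend only on $\bar\theta$, $\bar x$, $\Gamma$ and the $\beta_j$. They do not depend on $M$, because only $\hat y\in I_0$ was used. By Assumption 2.2, we can therefore choose $M$ so that, along every solution, $F$ is $M$-Lipschitz on some half-line.

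*Step 3: convergence.* Fix $n$. Eventually $|\bar\delta|\le n^{-2}$, so (20) gives $E_n,P_n\in L^2$. Both signals are Lipschitz in time and hence tend to zero. Consequently

$$
\dot{\hat\theta}_n\to0,\qquad \limsup\|\tilde\theta_n\|\le2\bar\theta,\qquad \limsup|\Omega^T\tilde\theta_n|\le n^{-2}. \tag{21}
$$

Since $F=\dot\Omega+\Omega$,

$$
\frac{F(t)}n=\Omega(t+\tfrac1n)-\Omega(t)+\int_t^{t+1/n}\Omega(\tau)\,d\tau+\int_t^{t+1/n}\big(F(t)-F(\tau)\big)\,d\tau .
$$

Take the inner product with $n\tilde\theta_n(t)$. By (21), the variation of $\tilde\theta_n$ on $[t,t+1]$ tends to zero. Using (21) and Step 2, we obtain

$$
\limsup_{t\to\infty}|F^T\tilde\theta_n|\le n\Big(\frac3{n^2}+\frac M{2n^2}\,2\bar\theta\Big)=\frac{3+M\bar\theta}n<c_n .
$$

Thus, for each $n$, the number $F^T\theta$ eventually belongs to all of $I_0,\dots,I_n$. It is then fixed by $C_0,\dots,C_n$, so it belongs to $J_n$, and $|F^T\theta-\hat y|\le2c_n$. Since $n$ is arbitrary, $F^T\theta-\hat y\to0$. Equation (4) becomes $\dot s=-(1+\|F\|^2)s+o(1)$, and therefore $s\to0$.

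*Step 4: uniformity.* Let $f$ be independent of $x$. The bounds of Step 1 are uniform on bounded sets of initial states. Take two initial states in such a set, at distance $\epsilon$. The signal $F$ is the same for both, so the differences in $\Omega$ and $Y$ are $O(\epsilon e^{-t})$.

The vector field of $\hat\theta_n$ is the negative gradient of the convex function

$$
p\mapsto\tfrac12\operatorname{dz}_n(Y-\Omega^Tp)^2+\tfrac12\|p-\Pi p\|^2 .
$$

By monotonicity of this gradient, $D^+\|\Delta\hat\theta_n\|\le C\epsilon e^{-t}$, with $C$ independent of $n$. Hence $\Delta\hat y$ and $\Delta s$ are $O(\epsilon)$ uniformly in time. The maps from the initial state to $s(t)$ thus have a common Lipschitz constant. They converge pointwise to zero, and so they converge uniformly on compact sets. $\square$

**Remark 5.1.** For $|\theta|\le1$, the test data (9) satisfy the hypotheses of Theorem 5.3 with fixed bounds. On this class, uniform success is therefore possible in infinite dimensions and impossible in finite dimensions. By Theorem 5.1, the parameter bound in Theorem 5.3 cannot be dropped.

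**Remark 5.2.** Theorem 5.2(1) asks nothing of $l$ beyond the Lipschitz condition. It covers gradient, least-squares and composite laws of the form (3) with a smooth output map, including those with leakage, dead zones or Lipschitz projection. The sign function in [4] places that law outside the class. Boundedness of $\zeta$ also matters: by (4), the law $h=-(1+\zeta^2)(1+\|F\|^2)s$, $\dot\zeta=1$ always gives $s\to0$.

**Remark 5.3.** Theorems 5.1 and 5.2 treat $\delta$ as unmeasured and use time-dependent regressors. They do not exclude a law tailored to one particular regressor, or a law that exploits the internal structure of the observer. Theorem 5.2 also leaves one case undecided: a finite-dimensional law whose output map is neither piecewise $C^1$ nor o-minimal and whose success is not uniform.

## VI. An Example

We show that slowly vanishing residuals arise from the observer (2) itself. Take $N=r=1$, $\mu_1=\mu_2=1$, and

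$$
S_a=0,\qquad S_b=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad d(w)=-\|w\|^2 .
$$

Fix $\nu>0$. Let $a(t)=\bar a_{10}(t)$ equal $1$ on the intervals $[T_j,T_j+1)$, where $T_j=2j+e^{j/\nu}$ for $j\ge0$, and equal $0$ elsewhere. This network has a dwell time and connects infinitely often. Its gaps are unbounded, so it is not jointly connected in the sense of [1].

Let $p(t)=\exp(-\int_0^ta)$. This function lies between positive multiples of $(1+t)^{-\nu}$. With $\tilde S=\hat S-S$ and $\tilde v=\hat v-v$, we have

$$
\tilde S=p\,\tilde S(0),\qquad \dot{\tilde v}=(S-aI+\tilde S)\tilde v+\tilde Sv .
$$

Since $S$ is skew-symmetric, $U=\|\tilde v\|/p$ satisfies $D^+U\le\|\tilde S(0)\|(pU+\|v\|)$. For $\nu>1$, the function $p$ is integrable, so $U=O(t)$. Thus every estimate is convergent and $\delta=O(t^{1-\nu})$.

This rate is attained. Take $\|w(0)\|=1$, $\hat w(0)=w(0)$ and $\hat S(0)=\operatorname{diag}(0,S_b+I)$. Then $\hat w=(1+q)w$, where

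$$
\dot q=p(1+q)-aq,\qquad q(0)=0 .
$$

We have $q\ge0$ and $\frac d{dt}(q/p)=1+q\ge1$. Hence $q\ge tp$ and $\delta=(1+q)^2-1\ge2tp$. For $t\ge1$, the filtered residual of Theorem 3.2 satisfies $\sigma(t)\ge e^{-k}\min_{[t-1,t]}\delta$. It is therefore not in $L^2$ when $\nu\le\frac32$.

Together with Theorems 3.1 and 3.2, this gives the following conclusions.

| Range | Observer (2) | Control law of [1] |
|---|---|---|
| $\nu\le1$ | does not converge from some initial state | outside the setting of Section III |
| $1<\nu\le\frac32$ | converges from every initial state | has unbounded consensus error for some admissible regressor and some leader and observer initial states |
| $\nu>\frac32$ | converges from every initial state | always succeeds |

By Theorem 3.1, the choice $g(s)=s^3$ succeeds for $\nu>\frac54$, and $g(s)=se^{-1/s^2}$ succeeds for every $\nu>1$.

## VII. Conclusion

We have examined whether convergence of the observer suffices for exact adaptive consensus with bounded states under the Lipschitz local laws (3). Every prescribed rate can be accommodated without additional states. Accommodating all rates is impossible for unbounded parameters. With known bounds on the data, it is possible in infinite dimensions. It remains impossible for finite-dimensional laws that have a piecewise $C^1$ or o-minimal output map, or that must succeed uniformly on compact sets.

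## Appendix: Regularity Classes and Two Cited Theorems

A continuous function on a Euclidean space is *piecewise $C^1$* if, for each bounded set, there are finitely many globally defined $C^1$ functions such that it agrees with one of them at every point of the set.

We call a function *o-minimal* if its restriction to each closed ball is definable in an o-minimal expansion of the real field [16]. Examples are semialgebraic functions, and finite compositions of real analytic functions with $\max$ and $\min$.

*Uniform finiteness theorem* [16, Ch. 3]. If $D\subset\mathbb R^a\times\mathbb R$ is definable in an o-minimal structure, then the number of connected components of $\{\varphi:(\xi,\varphi)\in D\}$ is bounded independently of $\xi$.

*Borsuk–Ulam theorem* [17]. Every continuous map from the boundary of $[-1,1]^n$ to $\mathbb R^{n-1}$ takes the same value at some pair of points $\lambda$ and $-\lambda$.
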